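# Deciphering Symbols and Knowledge from Raw Data under an Unknown Generic Label Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-symbolic systems learn perception from sequences whose hidden labels obey a knowledge base. The rank criterion of Tao et al. (2024) predicts when this is possible, but it needs the distribution of the hidden labels. Criteria based on reasoning shortcuts instead assume that every input determines its label. We show that both requirements can be removed, and that the knowledge base itself can be recovered. We assume that instances are independent given their labels and that the $c$ class distributions are linearly independent. The classes may overlap everywhere. We give two tests on the *near misses* of a knowledge base, the false statements that differ from a fact in one symbol. If either test succeeds, then for almost every label distribution the truth is the only $c$-symbol explanation of the data with the fewest facts, up to renaming symbols. The first test is a rank computation. For every finite knowledge base, it determines to within one how many generic data sources are needed. The second asks for more than $2(c-1)$ suitably counted near misses per ordered pair of symbols, which is asymptotically optimal within a factor of two. With slightly more near misses, bounded sequence length and a randomly perturbed label distribution, polynomially many unlabelled sequences suffice to learn any VC class that contains a nondegenerate classifier. This last guarantee concerns samples, not running time.

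## 1 Introduction

A hybrid learning system can learn to read handwritten digits without seeing a single digit label. It only needs to know that the strings in front of it satisfy some rules (Manhaeve et al. 2018; Dai et al. 2019). Some rules make this possible and others do not, so one would like to examine a knowledge base before training on it.

Tao et al. (2024) proposed such an examination. They tabulate how often each symbol occurs at each location, and prove that the label posterior is recoverable when this matrix has full row rank. The matrix, however, is computed from the distribution of the hidden labels, which logic does not supply. They regard this extra knowledge as indispensable to their approach. Their criterion also fails on decimal equations, where the rank is 7 and there are 12 symbols.

Other analyses use the logic alone, but assume that the label is a function of the input (Marconato et al. 2023; He and Li 2025; Bortolotti et al. 2025). This excludes an image that could be either a 4 or a 9. When classes overlap and the label distribution is unknown, a change in how symbols look can be offset by a change in how often they occur. It is then unclear whether logic determines the perception at all.

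In this paper we answer this question by looking at what a knowledge base forbids. A forbidden string has probability zero under every admissible label distribution. Mixing one symbol into another tends to move mass onto forbidden strings next to facts. If there are enough such strings, no mixing can go unnoticed.

**Contributions.** We assume throughout that instances are independent given their labels and that the class distributions are linearly independent. Symbols are recovered up to renaming, by choosing the explanation with the fewest facts. The results apply to any given finite knowledge base.

1. A rank test on near misses certifies that, for almost every label distribution, the data determine the perception, the label distribution and the facts (Theorem 1). With its converse, it determines to within one the number of generic data sources required (Corollary 1).
2. The same conclusion holds if a count of near misses, the *contrast*, exceeds $2(c-1)$. Contrast $c-2$ does not suffice in general (Theorem 2). Decimal equations pass this test.
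3. For bounded sequence length, contrast slightly above linear in $c$ and a smoothed label distribution, unlabelled sequences replace labelled examples at polynomial cost. This holds for every VC class containing a classifier with a well-conditioned confusion matrix (Theorem 3).

## 2 Preliminaries

**Conventional Supervised Learning.** Let $\mathcal X$ be the input space and $[c]=\{0,\dots,c-1\}$ the set of symbols, with $c\ge2$. Instances of symbol $a$ follow a distribution $P_a$, and we write $P=(P_a)_{a\in[c]}$. A classifier $h:\mathcal X\to[c]$ has a column-stochastic confusion matrix $M_h$, with entries $M_h(b,a)=P_a(h=b)$.

**Neuro-Symbolic Learning.** Let $\mathcal T$ be a finite set of target concepts. Concept $t$ applies to sequences of length $m_t\le m$. Put
$$\Omega=\{(t,Y):t\in\mathcal T,\ Y\in[c]^{m_t}\}.$$
We identify a knowledge base with its nonempty set of *facts* $S\subseteq\Omega$: the pairs $(t,Y)$ for which the rules and $Y$ entail $t$. A *label distribution* is a distribution $p$ with support $S$.

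**Assumption 1.** A pair $(\tau,Y)$ is drawn from $p$. Given this pair, the instances $x_k\sim P_{y_k}$ are independent. The learner sees only $\tau$ and $X=(x_k)_k$. The measures $P_0,\dots,P_{c-1}$ are linearly independent.

This describes benchmarks built by drawing an image for each symbol. It does not require any input whose label is certain. We write $\operatorname{err}(h)$ for the probability that $h(x_k)\ne y_k$ at a uniformly chosen position of a random sequence.

**Definition 1.** $S$ is *decipherable* if the following holds for Lebesgue-almost every label distribution $p$ and every linearly independent $P$. Any model $(p',P')$ on $c$ symbols that has $|\operatorname{supp}p'|\le|S|$ and gives the same law of $(\tau,X)$ is obtained from $(p,P)$ by renaming the symbols.

The rival model may use different facts. A learner therefore need not know $S$, because the sparsest explanation of the data is the true one. The pair $(p,P)$ also determines the posterior $p(y\mid x)$. If $S$ is known and no nontrivial renaming preserves it, the names are determined too.

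**Example 1.** The knowledge base for $y_0\wedge y_1=y_2$ has one concept and the facts $000,010,100,111$. Both constant classifiers satisfy it perfectly. We will see that it is nevertheless decipherable.

## 3 Theoretical Analysis

We first describe the signals carried by forbidden strings. We then derive two criteria from them, and finally a bound on the number of samples.

### 3.1 Near-Miss Signals

A *location* is a pair $o=(t,k)$ of a concept and a position. A *context* $u$ at $o$ is an element of $\Omega$ with concept $t$ whose $k$-th symbol has been erased. We write $u[a]$ for the result of filling the gap with $a$, and put $L_u=\{a:u[a]\in S\}$.

The context $u$ *separates* the ordered pair $(a,b)$ if $a\in L_u$ and $b\notin L_u$. In that case $u[b]$ is a *near miss*. If $a\ne b$ and no context separates $(a,b)$, we say that $a$ is *dominated* by $b$.

Let $V_S\subseteq\mathbb R^\Omega$ be the space of vectors supported in $S$, and let $\Pi$ be the orthogonal projection onto it. A $c\times c$ matrix $Z$ acts at a location $o$ by
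$$(Z_ov)(u[b])=\sum_a Z_{ba}\,v(u[a])\qquad\text{for the contexts }u\text{ at }o,$$
with $Z_ov=0$ on the other concepts. For $p\in V_S$ define
$$R_o(p)Z=(I-\Pi)Z_op,\qquad R(p)=\sum_oR_o(p).\tag{1}$$
These maps ignore the diagonal of $Z$. We regard them as matrices with one row per non-fact and one column per pair $(a,b)$ with $a\neq b$. The entry of $R_o(p)$ in row $u[b]$ and column $(a,b)$ is $p(u[a])$.

We call $R(p)$ the *near-miss matrix*. It measures the mass that a slight mixing of symbols places on forbidden strings.

### 3.2 Rank Criterion

If $R(p)$ has full column rank, slight mixings are detected. Distant explanations are harder to exclude, since they solve polynomial equations and may use other facts. A linear test still suffices. It exploits the fact that all locations share one perception.

**Theorem 1.**

**(a)** *Suppose that, for some $p\in V_S$, the linear system*
$$R_o(p)Z=R(p)Z^{(o)}\quad\text{for every location }o\tag{2}$$
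*has only the zero solution in zero-diagonal matrices $Z$ and $(Z^{(o)})_o$. Then $S$ is decipherable.*

**(b)** *Suppose that $\operatorname{rank}R(p)<c^2-c$ for all $p\in V_S$. Then $S$ is not decipherable. For almost every $p$, and every linearly independent $P$ with bounded ratios $dP_a/dP_b$, a continuum of models with the same facts $S$ gives the same law of $(\tau,X)$.*

The proof is in Appendix B.2. All minors of these systems are polynomials in $p$. Both conditions can therefore be tested at a random integer vector, in time polynomial in $|S|$, $|\mathcal T|$, $c$ and $m$. The true label distribution is not needed.

The gap between the two parts is at most one data source. Suppose that sequences come from $r$ distinguishable *sources*, which share $P$ and $S$ but have their own unknown label distributions. Formally, this is the knowledge base $S\times[r]$ with concept space $\mathcal T\times[r]$.

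**Corollary 1.**

**(a)** *If, for some $p$, the matrix $R(p)$ keeps full column rank whenever the rows of one concept are deleted, then $S$ is decipherable.*

**(b)** *If some symbol is dominated, then $S\times[r]$ is not decipherable for any $r$.*

**(c)** *If no symbol is dominated, let $r^*$ be the least $r$ for which the near-miss matrix of $S\times[r]$ attains full column rank. Then $r^*\le c^2-c$. The knowledge base $S\times[r]$ is not decipherable for $r<r^*$ and is decipherable for $r>r^*$.*

### 3.3 Contrast Criterion

The second criterion only requires counting. Let $N_o(a,b)$ be the number of contexts at $o$ that separate $(a,b)$. Define the *contrast* of $S$ by
$$N(S)=\max_\lambda\ \min_{a\ne b}\ \sum_o\lambda_oN_o(a,b),\tag{3}$$
where the weights $\lambda_o\ge0$ sum to one over the locations of each concept.

**Theorem 2.** *If $N(S)>2(c-1)$, then $S$ is decipherable. For every odd $c\ge3$ and every $m\ge3$, some knowledge base with contrast $c-2$ is not decipherable.*

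The proof is in Appendix B.3. If no symbol is dominated, uniform weights give $N(S\times[r])\ge r/m$. Hence $2m(c-1)+1$ sources suffice whenever any number does, however many facts there are.

**Remark.** "Almost every" cannot be replaced by "every". Let $c=5$ and $m\ge4$, and let the facts be the strings with sum $0$ modulo $5$. The contrast is $5^{m-2}>8$.

The uniform label distribution is $5^{-m}\sum_j\chi_j^{\otimes m}$, where $\chi_j(a)=e^{2\pi ija/5}$. Let $B$ exchange $\chi_1$ and $\chi_4$ and fix the other characters. This matrix is real, its columns sum to one, and $B^{\otimes m}$ fixes the distribution. It is not a permutation matrix, since $B\ne I$ and it fixes $\chi_2$, whose entries are distinct.

If the $P_a$ have densities close to one relative to their average, the measures $P'_a=\sum_bB_{ba}P_b$ are distributions and explain the same data. In this example, a known uniform distribution leaves an ambiguity that an unknown generic one removes.

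### 3.4 Sample Complexity

Identifiability alone gives no control over the amount of data required. We now show that slightly more contrast gives a polynomial bound.

Call $p$ *$\kappa$-smoothed* if $p=w/\|w\|_1$, where the weights of the facts are independent random variables in $[0,1]$ with densities at most $\kappa$. For example, each weight may be uniform on an adversarially chosen interval of length $1/\kappa$.

Let $\mathcal H$ be a class of classifiers closed under renaming of outputs. Suppose that its decision regions $\{h=a\}$ form a family of VC dimension at most $d$, where $d\ge1$.

**Theorem 3.** *For all integers $m,J\ge1$ there is a constant $C$ with the following property. Let $\alpha,\varepsilon,\eta\in(0,1]$, and suppose that Assumption 1 holds with sequence lengths at most $m$. Suppose also that*

- *$N(S)\ge400\,J\,c^{1+1/J}\ln c$;*
- *$p$ is $\kappa$-smoothed;*
- *some $h_0\in\mathcal H$ has smallest singular value $\sigma_{\min}(M_{h_0})\ge\alpha$.*

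*Put $\Lambda=c\,\kappa\,|\mathcal T|\ln(e/\varepsilon)/(\alpha\eta)$. Given*
$$n\ge\Lambda^{C}\,\frac{d}{\varepsilon^2}$$
*independent samples $(\tau,X)$, Algorithm 1 returns a set $\hat S$ and a classifier $\hat h\in\mathcal H$. With probability at least $1-\eta$ over the weights and the samples, after one common renaming of the symbols,*
$$\hat S=S\qquad\text{and}\qquad\operatorname{err}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon .$$
*The algorithm is not given $S$, $p$, $P$ or $h_0$.*

The algorithm is in Appendix A and the proof is in Appendices B.4 and B.5. The quantity $d/\varepsilon^2$ is the usual cost of agnostic learning from true labels. Losing the labels, their distribution and the rules costs only the factor $\Lambda^C$.

Since $J$ is arbitrary, the required contrast can be made $O(c^{1+\gamma})$ for any fixed $\gamma>0$. By Theorem 2, a requirement of this form must be at least linear in $c$. Every knowledge base without dominated symbols meets the requirement when it is observed through $\lceil400mJc^{1+1/J}\ln c\rceil$ sources.

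## 4 Benchmark Tasks

We now apply the first two theorems to the tasks of Tao et al. (2024). These are exact calculations, and no experiments are reported. The conclusions concern almost every label distribution, so they make no claim about the exactly uniform one.

**Results on `ConjEq`.** In Example 1, give every fact weight one and write $x=Z_{10}$ and $y=Z_{01}$. On the non-facts $001,011,101,110$,
$$RZ=(x,\ x+y,\ x+y,\ 2x+y),\qquad R_0Z=(0,\ y,\ 0,\ x),$$
where $R_0$ refers to the first position. The first and third rows of $R_0Z=RZ^{(0)}$ force $Z^{(0)}=0$. Then $Z=0$, and the other unknowns vanish because $R$ is injective. The task is decipherable.

**Results on `Conjunction`.** Here one concept has the facts $00,01,10$ and the other has the fact $11$. With unit weights, $RZ=(2x,y,y)$, so $r^*=1$ and two sources suffice. System (2) has nonzero solutions with $y=0$, and our tests do not decide the case of one source.

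**Results on `Addition`.** The concept is the sum of two decimal digits. Fix $a\ne b$ and any positive weights.

The row of $(b,b)$ under concept $a+b$ is nonzero only in column $(a,b)$. If $b>a$, the same is true of the row of $(b,0)$ under concept $a$. If $b<a$, it is true of the row of $(b,9)$ under concept $a+9$. Every column is thus isolated by rows from two different concepts. By Corollary 1(a), the task is decipherable.

**Results on Decimal `HED`.** The facts are the correct additive equations of lengths five to seven, and $c=12$. This is the task on which the original rank criterion fails.

Consider the equations of length seven whose sum lies between 20 and 99. There are 160 for each last digit: eight sums, ten one-digit summands and two orders. All 1600 have "$=$" as their fifth symbol, and 800 have "$+$" as their second. Replacing the last digit, the "$=$" or the "$+$" by any other symbol gives a non-fact. Weight $1/3$ on each of these three positions gives
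$$N(S)\ge160/3>22=2(c-1).$$
The task is decipherable by Theorem 2.

Knowing the rules also fixes the names. A renaming $\pi$ that preserves the equations of length five fixes "$+$" and "$=$" and satisfies $\pi(k)=k\pi(1)$ on digits. It is therefore the identity.

**A Negative Case.** The implication $y_0\to y_1$ has the facts $00,01,11$. Under the uniform distribution it passes the original rank criterion. Its near-miss matrix has one row and two columns, so Theorem 1(b) applies. For this task, with one source, the label distribution cannot simply be left unknown.

## 5 Related Work

**Neuro-Symbolic Learning.** Tao et al. (2024) introduced the diagnosis of a knowledge base through location signals, and our organisation by locations follows theirs. Their theorem needs a known label distribution, but neither genericity nor joint conditional independence. Ours therefore does not contain it as a special case.

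Wang, Tsamoura and Roth (2023) give distribution-free learnability conditions for independent instances in the realisable case, and also treat unknown transition functions. Marconato et al. (2023), He and Li (2025), and Takemura, Inoue and Nishino (2026) study maps between concepts that preserve the knowledge. Bortolotti et al. (2025) extend this analysis to a learned inference layer. They assume that the input determines the concepts, and describe relaxing their determinism assumptions as technically challenging. Our results allow overlapping classes. They use the joint law of the instances, which is why the shortcuts of Example 1 do no harm.

**Latent Variable Models.** The law of $(\tau,X)$ is a family of Tucker decompositions with one shared factor. Diagonal cores lead to the uniqueness theory of Kruskal (1977) and Allman, Matias and Rhodes (2009). Gu (2022) treats dependent binary latent variables with several measurements each. Saha, Barbarino and Gillis (2025) identify nonnegative Tucker models under sparsity conditions on the factors. We impose none on $P$.

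The closest results obtain uniqueness from zeros in the core. Kiers, ten Berge and Rocci (1997) treat a $3\times3\times3$ case. Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) treat particular families of patterns in symmetric tensors under orthogonal changes of basis. Brooksbank, Kassabov and Wilson (2024) detect certain zero patterns using operators on single modes. For sequences of length one, our problem is a form of matrix sparsification or complete dictionary learning (Hoffman and McCormick 1984; Cohen and Gillis 2019). Our criteria apply to arbitrary patterns, allow the rival to choose its own pattern, and lead to a polynomial sample bound.

**Techniques.** The proof of Theorem 1(b) is the constant-rank argument of Asimow and Roth (1978). Comparing the tangent spaces of two explanations at a generic point is familiar from Connelly (2005) and Chiantini and Ottaviani (2012). Corollary 1(a) parallels the passage from redundant to global rigidity in Tanigawa (2015). Smoothed analysis is due to Spielman and Teng (2004) and was applied to tensor decomposition by Bhaskara et al. (2014). Lipton, Wang and Smola (2018) also use a classifier with an invertible confusion matrix as a measuring device, but estimate that matrix from labelled data.

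## 6 Conclusion

Under conditional independence and linear independence of the classes, enough near misses make both the symbols and the facts identifiable for almost every label distribution. For smoothed distributions and bounded length, nearly the same amount of contrast gives polynomial sample complexity.

Three questions remain open here: the case $r=r^*$, the factor of two in Theorem 2, and the running time. Algorithm 1 searches for a sparsest explanation, and we do not claim that this can be done efficiently.

---

# Supplementary Material

Norms are Euclidean for vectors and spectral for matrices, unless stated otherwise. For a $c\times c$ matrix $B$, let $B^\otimes=\bigoplus_tB^{\otimes m_t}$ act on $\mathbb R^\Omega$. Let $\mathcal G$ be the group of real invertible matrices whose columns sum to one. It has dimension $c^2-c$.

For $v\in\mathbb R^\Omega$, let $F(v)$ be the matrix with one row per symbol, one column per context, and entries $v(u[a])$.

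## A Pseudocode

For $\psi\in\mathcal H$, let $\mu_\psi\in\mathbb R^\Omega$ be the law of $\tau$ together with the predictions of $\psi$ at all positions. Let $F_{h,\psi}(a,u)$ be the probability of reading $u[a]$ when $h$ is used at the location of $u$ and $\psi$ is used elsewhere. Assumption 1 gives
$$\mu_\psi=M_\psi^\otimes p,\qquad F_{h,\psi}=M_h\,F(p)\,G_\psi,\tag{4}$$
where $G_\psi$ is block diagonal, with the block $(M_\psi^{\top})^{\otimes(m_t-1)}$ for each location $(t,k)$.

Let $\nu_a(p)$ be the probability of symbol $a$ at a uniformly chosen position, which is linear in $p$. We write $\hat\mu$ and $\hat F$ for empirical frequencies, and $+$ for the pseudoinverse.

**Algorithm 1: Learning by the Sparsest Explanation**

*Input:* the samples, the class $\mathcal H$, and tolerances $\beta=\Lambda^{-C_0}$ and $\zeta=\varepsilon\Lambda^{-C_3}$. The constants are chosen in Appendix B.5.

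1. Choose $\psi\in\mathcal H$ maximising $\sigma_{\min}(\hat F_{\psi,\psi})$.
2. Consider all column-stochastic matrices $M'$ with $\sigma_{\min}(M')\ge\beta$ and all distributions $p'$ on $\Omega$ such that $\|M'^{\otimes}p'-\hat\mu_\psi\|\le\zeta$. Choose such a pair $(\hat M,\hat p)$ with $|\operatorname{supp}\hat p|$ smallest. If there is none, fail.
3. For $h\in\mathcal H$, put $\hat M_h=\hat F_{h,\psi}\hat F_{\psi,\psi}^{+}\hat M$.
4. Return $\hat S=\operatorname{supp}\hat p$ and a classifier $\hat h$ maximising $\sum_a\nu_a(\hat p)\hat M_h(a,a)$.

## B Proofs

We use the following standard facts about semialgebraic sets (Bochnak, Coste and Roy 1998).

- Such a set is a finite disjoint union of smooth manifolds.
- Its dimension cannot increase under a semialgebraic map and is preserved by an injective one.
- If all fibres of such a map have dimension at most $k$, the dimension of the domain exceeds that of the image by at most $k$.
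- A set of dimension $e$ has a projection onto some $e$ coordinates with nonempty interior.

### B.1 Two Lemmas

Call $p\in V_S$ *rigid* if every solution of
$$B^\otimes v=p,\qquad B\in\mathcal G,\qquad|\operatorname{supp}v|\le|S|$$
has $B$ a permutation matrix. We can always enlarge the support of $v$ to a set $S'$ with $|S'|=|S|$. Below, $S'$ and $S''$ always have this size.

**Lemma 1.** *If almost every $p\in V_S$ is rigid, then $S$ is decipherable.*

*Proof.* Rigidity is invariant under positive scaling, so almost every label distribution is rigid. Fix such a $p$.

First, $F(p)$ has rank $c$. Otherwise, take $\phi\ne0$ with $\phi^\top F(p)=0$ and a small vector $y\ne0$ whose entries sum to zero. Then $B=I+y\phi^\top$ lies in $\mathcal G$, is not a permutation matrix, and fixes every column of $F(p)$. Applying it one position at a time gives $B^\otimes p=p$, contradicting rigidity.

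By linear independence, there are bounded measurable functions $f_a$ with $\int f_a\,dP_b=\mathbb 1[a=b]$. For a context $u$ at $(t,k)$ and a measurable set $A$,
$$\mathbb E\Big[\mathbb 1[\tau=t,\ x_k\in A]\prod_{l\ne k}f_{u_l}(x_l)\Big]=\sum_ap(u[a])P_a(A).$$
As $u$ varies, these measures span the same $c$-dimensional space as $P$. Computed in a rival model $(p',P')$, each of them is a linear combination of the $c$ measures $P'_a$. Hence $P'_a=\sum_bB_{ba}P_b$ for an invertible $B$. Comparing total masses gives $B\in\mathcal G$.

Integrating products of the $f_a$ over all positions now gives $p=B^\otimes p'$. By rigidity, $B$ is a permutation matrix. ∎

A pair $(B,S')$ with $B\in\mathcal G$ defines the subspace $E=B^\otimes V_{S'}$, with orthogonal projection $\Pi_E$. Let $D$ be diagonal and put $Z=BDB^{-1}$. Then $Z_oB^\otimes=B^\otimes D_o$, and $D_o$ preserves $V_{S'}$. Therefore
$$Z_oE\subseteq E\quad\text{for every location }o.\tag{5}$$

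Suppose that the diagonal entries of $D$ are distinct. If $Z$ is diagonal, then the columns of $B$, being its eigenvectors, are multiples of coordinate vectors. Each sums to one, so
$$Z\text{ is diagonal}\ \Longrightarrow\ B\text{ is a permutation matrix}.\tag{6}$$

Write $N=N(S)$ and fix weights attaining (3). Give each context $u$ the weight $\lambda_u$ of its location. The *block* $Z[u]$ is the submatrix of $Z$ with rows outside $L_u$ and columns in $L_u$. It contains the entry $Z_{ba}$ exactly when $u$ separates $(a,b)$. Thus every off-diagonal entry lies in blocks of total weight at least $N$.

**Lemma 2.** *Let $s\ge0$, and let $\delta(s)$ be the number of singular values of $(I-\Pi_E)\Pi$ exceeding $s$. Let $Z=BDB^{-1}$ with $D$ diagonal, and let $\rho_u$ be the number of singular values of $Z[u]$ exceeding $2s\|Z\|$. Then*
$$\sum_u\lambda_u\rho_u\le2\delta(s).$$

*Proof.* Choose one location $o_t$ in each concept and put $T=\sum_tZ_{o_t}$. Then $\|T\|=\|Z\|$, and $T$ preserves $E$ by (5). Hence
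$$(I-\Pi)T\Pi=(I-\Pi)T\,(I-\Pi_E)\Pi+(I-\Pi)\Pi_E\,T\,\Pi_E\Pi .$$
Since $\dim E=\dim V_S$, the operators $(I-\Pi_E)\Pi$ and $(I-\Pi)\Pi_E$ have the same singular values. The nonzero ones are the sines of the nonzero principal angles between the two spaces.

Each summand thus has at most $\delta(s)$ singular values above $s\|Z\|$. By Weyl's inequality, the sum has at most $2\delta(s)$ above $2s\|Z\|$.

The left side is the direct sum of the blocks $Z[u]$ over the contexts at the chosen locations, padded with zeros. So $\sum\rho_u\le2\delta(s)$ over these contexts. Now draw each $o_t$ according to $\lambda$ and take expectations. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

For a set $S'$, consider the map
$$\Phi:\mathcal G\times V_{S'}\to\mathbb R^\Omega,\qquad\Phi(B,v)=B^\otimes v .$$
For a vector $p$, put
$$\Gamma(p)=\Big\{\sum_oZ_op:\text{ every column of }Z\text{ sums to zero}\Big\}.$$
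The tangent vectors to $\mathcal G$ at $B$ are the products $ZB$ with such $Z$. So, when $\Phi(B,v)=p$, the image of the differential $d\Phi$ is $E+\Gamma(p)$. Its dimension is at most $|S|+c^2-c$.

A matrix with zero column sums has arbitrary off-diagonal entries. Consequently, for $p\in V_S$,
$$\dim\big(V_S+\Gamma(p)\big)=|S|+\operatorname{rank}R(p).\tag{7}$$

**Part (a).** The hypothesis says that some minor is a nonzero polynomial in $p$. It therefore holds for almost every $p\in V_S$. Setting $Z=0$ in (2) shows that $R(p)$ is injective at these points.

Partition $\Phi^{-1}(V_S)$ into finitely many smooth manifolds, and regard the restriction of $\Phi$ to each as a map into $V_S$. By Sard's theorem, almost every $p\in V_S$ is a regular value of all these maps, for all the finitely many sets $S'$. Fix $p$ with both properties.

Suppose that $\Phi(B,v)=p$. Regularity gives $V_S\subseteq\operatorname{im}d\Phi$, and so
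$$V_S+\Gamma(p)\subseteq E+\Gamma(p).$$
By (7), the left side has dimension $|S|+c^2-c$. The two spaces are therefore equal, and $E\subseteq V_S+\Gamma(p)$.

Let $Z=BDB^{-1}$ with $D=\operatorname{diag}(0,\dots,c-1)$. Since $p\in E$, equation (5) gives $Z_op\in V_S+\Gamma(p)$ for every $o$. Applying $I-\Pi$ shows that $R_o(p)Z$ lies in the image of $R(p)$ for every $o$.

The off-diagonal part of $Z$ thus belongs to a solution of (2), so it is zero. By (6), $B$ is a permutation matrix. Hence $p$ is rigid, and Lemma 1 applies.

**Part (b).** Take $S'=S$. Almost every label distribution $p$ maximises $\operatorname{rank}R$ over $V_S$, and the rank is constant near such a point.

Since $\Phi(BB',v)=B^\otimes\Phi(B',v)$, the rank of $d\Phi$ at $(B,v)$ equals its rank at $(I,v)$. By (7), this is $|S|+\operatorname{rank}R(v)$. Near $(I,p)$ it is constant and smaller than the dimension of the domain. By the constant-rank theorem, the fibre through $(I,p)$ is locally a manifold of positive dimension.

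Take $(B,v)$ in this fibre, close to $(I,p)$. Then $v$ is positive on $S$. It sums to one because $B^\otimes$ preserves sums. The measures $P'_a=\sum_bB_{ba}P_b$ have mass one. They are nonnegative because $B$ is close to $I$ and the likelihood ratios are bounded.

The model $(v,P')$ has the same observed law as $(p,P)$. Distinct points of the fibre have distinct $B$, and hence distinct $P'$. Only finitely many of these models are renamings of $(p,P)$. ∎

**Proof of Corollary 1.** For (a), consider a solution of (2). The vector $R_oZ$ vanishes outside the concept of $o$, so the rows of the other concepts force $Z^{(o)}=0$. Hence $R_oZ=0$ for all $o$. Summing gives $RZ=0$, and so $Z=0$. Theorem 1(a) applies.

For (b), if $a$ is dominated by $b$, then column $(a,b)$ is zero for every $r$. Theorem 1(b) applies.

For (c), note that the near-miss matrix of several sources is the stack of their individual matrices. Suppose that $Z$ is in its kernel, with $Z_{ba}\ne0$ for some $a\neq b$. Choose $u$ separating $(a,b)$, and add a source whose weight vector is the indicator of $u[a]$. Its row $u[b]$ takes the value $Z_{ba}$ on $Z$, so the kernel shrinks. Thus $r^*\le c^2-c$.

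For $r<r^*$, use Theorem 1(b). For $r>r^*$ and almost every $p$, every set of $r^*$ sources has full column rank, so (a) applies. ∎

### B.3 Proof of Theorem 2

Fix $S'$ and an integer $\delta$. Let $W$ be the semialgebraic set of non-permutation matrices $B\in\mathcal G$ with
$$\dim\big(V_S\cap B^\otimes V_{S'}\big)=|S|-\delta .$$
For these matrices, $\delta(0)=\delta$ in Lemma 2. We claim that $\dim W<\delta$ whenever $W$ is nonempty.

Let $B$ range over $W$, and let $D$ range over the diagonal matrices with strictly increasing entries. By (6), each $Z=BDB^{-1}$ has a nonzero off-diagonal entry. Lemma 2 with $s=0$ gives $N\le2\delta$, so $\delta>0$.

The matrix $Z$ determines $D$ through its eigenvalues, and $B$ through its eigenvectors normalised to sum one. These matrices $Z$ therefore form a set of dimension $\dim W+c$. Their off-diagonal parts form a set of dimension at least $\dim W$.

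Partition the latter set according to the ranks $\rho_u$ of all the blocks, and take a piece of dimension $e\ge\dim W$. There is a set $A$ of $e$ off-diagonal entries on which the projection of this piece has nonempty interior.

The numbers of rows and columns of $Z[u]$ add up to $c$. Matrices of that shape and of rank $\rho_u$ form a set of dimension $\rho_u(c-\rho_u)\le(c-1)\rho_u$. So at most $(c-1)\rho_u$ entries of $A$ lie in the block of $u$. Each entry of $A$ lies in blocks of total weight at least $N$. Double counting and Lemma 2 give
$$Ne\le(c-1)\sum_u\lambda_u\rho_u\le2(c-1)\delta .$$
Since $N>2(c-1)$ and $\delta>0$, we obtain $e<\delta$. This proves the claim.

The set $\{(B,p):B\in W,\ p\in V_S\cap B^\otimes V_{S'}\}$ consequently has dimension at most
$$\dim W+|S|-\delta<|S|.$$
Its projection to $V_S$ has measure zero. There are finitely many choices of $S'$ and $\delta$, so almost every $p$ is rigid. Lemma 1 proves the first assertion.

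For the second assertion, use one concept and forbid exactly the strings
$$(i,\ i+j,\ i+2j,\ i,\dots,i),\qquad i\in\mathbb Z_c,\quad1\le j\le c-2 .$$
As $c$ is odd, any two of the first three symbols determine $(i,j)$. Changing one symbol of a forbidden string therefore gives a fact. Each symbol occurs at each position in exactly $c-2$ forbidden strings, so $N_o(a,b)=c-2$ for all $o$ and all $a\ne b$.

The near-miss matrix has only $c(c-2)<c^2-c$ rows, and Theorem 1(b) applies. ∎

### B.4 Stability

We now make the dimension count quantitative. Exact ranks are replaced by numbers of large singular values. These numbers depend on the threshold, and the extra factor $c^{1/J}$ in the contrast pays for that dependence.

Let $\Delta(B)$ be the Frobenius distance from $B$ to the nearest permutation matrix.

**Lemma 3.** *Assume the contrast and smoothing conditions of Theorem 3. For every $C_1>0$ there is $C_2=C_2(m,J,C_1)$ such that, for $K=\Lambda^{C_2}$, the following holds with probability at least $1-\eta/3$. For all $S'$ and all $B\in\mathcal G$ with*
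$$\|B\|,\ \|B^{-1}\|\le\Lambda^{C_1}\qquad\text{and}\qquad\Delta(B)\ge\varepsilon\Lambda^{-C_1},$$
*we have*
$$\operatorname{dist}\big(w,\ B^\otimes V_{S'}\big)>\tfrac12\,\Delta(B)\,K^{-J-1}.$$

*Proof.* Exponents written $O(1)$ depend only on $m$, $J$ and $C_1$. We choose $C_2$ last, large compared with all of them. Note that $\Lambda\ge2$ and $|\Omega|\le\Lambda^m$.

Permuting the columns of $B$ and renaming $S'$ accordingly leaves $E$ unchanged. We may thus assume that $I$ is a nearest permutation matrix. Let $\gamma$ be the power of two with $\gamma\le\Delta(B)<2\gamma$, and put
$$s_j=\gamma K^{-j},\qquad\delta_j=\delta(s_j),\qquad D=\operatorname{diag}(0,\dots,c-1),\qquad Z=BDB^{-1}.$$
It suffices to show that $\operatorname{dist}(w,E)>s_{J+1}$ for all these pairs $(B,S')$.

**Step 1: comparing $B$ and $Z$.** Let $\tilde B$ be another matrix in $\mathcal G$ with the same norm bounds, and put $\tilde Z=\tilde BD\tilde B^{-1}$. We claim that
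$$\|Z-D\|\le\Lambda^{O(1)}\gamma,\qquad\|B-\tilde B\|\le\Lambda^{O(1)}\|Z-\tilde Z\|,\qquad\max_{a\ne b}|Z_{ba}|\ge\Lambda^{-O(1)}\gamma.\tag{8}$$

The first bound follows from $Z-D=\big((B-I)D-D(B-I)\big)B^{-1}$.

For the second, put $A=\tilde B^{-1}B\in\mathcal G$. The matrix $\tilde B^{-1}(Z-\tilde Z)B=AD-DA$ has entries $(a-b)A_{ba}$. This bounds the off-diagonal entries of $A$. Its columns sum to one, so $\|A-I\|\le\Lambda^{O(1)}\|Z-\tilde Z\|$. Multiplying by $\tilde B$ gives the bound.

For the third, call the maximum $\omega$. From $ZB=BD$ we get
$$|Z_{bb}-a|\,|B_{ba}|\le\Lambda^{O(1)}\omega .$$
For each $b$, at most one integer $a$ has $|Z_{bb}-a|<1/2$. So $B$ is within $\Lambda^{O(1)}\omega$ of a matrix $B_0$ with at most one nonzero entry per row.

If $\omega$ is below a suitable $\Lambda^{-O(1)}$, then $B_0$ is invertible, and so it has exactly one nonzero entry per column. The column sums put those entries within $\Lambda^{O(1)}\omega$ of one. Hence $\Delta(B)\le\Lambda^{O(1)}\omega$. For larger $\omega$, the same inequality follows from $\Delta(B)\le\Lambda^{O(1)}$. This proves (8).

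**Step 2: choosing a threshold.** By (8), some off-diagonal entry of $Z$ exceeds $2s_1\|Z\|$ in absolute value. Every block containing it has a singular value that large. Lemma 2 gives $\delta_1\ge N/2$.

Put $g=c^{1/J}$. The sequence $\delta_j$ is nondecreasing, and there are two cases.

- **(i)** Some $j\in\{1,\dots,J\}$ has $\delta_{j+1}\le g\delta_j$. Take the least such $j$.
- **(ii)** There is no such $j$. Then $\delta_J\ge g^{J-1}N/2\ge12Jc^2$, and we take $j=J$.

Sort the pairs $(B,S')$ into classes according to $\gamma$, the case, $j$ and $\delta:=\delta_j$. There are $O(\ln\Lambda+\ln(1/\varepsilon))$ values of $\gamma$, and $\delta\le|S|$. So there are at most $\Lambda^{O(1)}$ classes. Fix one.

**Step 3: covering the matrices.** We split the class into at most $K^{\delta/4}$ cells, within each of which $Z$ varies by at most $\Lambda^{O(1)}s_{j+1}$.

Numbers of size at most $\Lambda^{O(1)}\gamma$ will be rounded to multiples of $s_{j+1}$. Entries of unit vectors will be rounded to multiples of $K^{-j-1}$. Each rounded number has at most $\Lambda^{O(1)}K^{J+1}$ possible values.

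In case (ii), record the $c^2$ rounded entries of $Z-D$. There are at most $K^{3Jc^2}\le K^{\delta/4}$ records.

In case (i), apply Lemma 2 with $s=s_{j+1}$ to get $\sum_u\lambda_u\rho_u\le2g\delta$. Keep each context $u$ independently with probability $4\lambda_u(\ln c)/N$, which is at most one.

A given off-diagonal entry lies in no kept block with probability at most $c^{-4}$. So all these entries are covered with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the kept contexts satisfy
$$\sum\rho_u\le q:=\frac{16\,g\,\delta\ln c}{N}.$$
Some family of contexts therefore has both properties. Fix one for each member of the class. Note that $q\ge1$, since $\delta\ge N/2$.

Truncate the singular value decomposition of each kept block after $\rho_u$ terms. The error in each block is at most $2s_{j+1}\|Z\|$, and there are at most $q$ terms altogether. By (8), each term is the outer product of a unit vector and a vector of norm at most $\Lambda^{O(1)}\gamma$. These two vectors have $c$ entries in total.

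For each term, record its context and its $c$ rounded entries. Also record the rounded diagonal of $Z-D$. This record determines $Z$ to within $\Lambda^{O(1)}s_{j+1}$. Indeed, an entry in a recorded block is approximated by the terms of that block. Any other off-diagonal entry lies in a kept block with $\rho_u=0$, so it is at most $2s_{j+1}\|Z\|$ in absolute value.

There are at most $m|\Omega|$ contexts. So each term, and also the diagonal, has at most $K^{3Jc}$ descriptions, including the option of being absent. The number of records is at most
$$K^{3Jc(q+1)}\le K^{6Jcq}=K^{96Jcg\delta(\ln c)/N}\le K^{\delta/4}.$$

In both cases, a cell consists of the members with a given record. By (8), two members of a cell satisfy
$$\|B^\otimes-\tilde B^\otimes\|\le\Lambda^{O(1)}s_{j+1}.\tag{9}$$

**Step 4: counting the rival fact sets.** Let $(B,S')$ and $(\tilde B,S'')$ be in one cell, with subspaces $E$ and $\tilde E$. The identity
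$$(I-\Pi_{\tilde E})\Pi_E=(I-\Pi_{\tilde E})\Pi\,\Pi_E+(I-\Pi_{\tilde E})\,(I-\Pi)\Pi_E$$
shows that its left side has at most $2\delta$ singular values above $2s_j$.

Consider a unit vector $B^\otimes v$ with $v\in V_{S'\setminus S''}$. Since $v$ is orthogonal to $V_{S''}$, the vector $\tilde B^\otimes v$ is at distance at least $\Lambda^{-O(1)}$ from $\tilde E$. By (9) and $s_j\le\Lambda^{O(1)}/K$, the vector $B^\otimes v$ is at distance more than $2s_j$ from $\tilde E$.

This holds for every unit vector in a subspace of $E$ of dimension $|S'\setminus S''|$. Hence $|S'\setminus S''|\le2\delta$. The two sets have equal size, so they differ in at most $4\delta$ elements. At most $(|\Omega|+1)^{4\delta}\le K^{\delta/4}$ fact sets therefore occur in a cell.

**Step 5: the union bound.** Choose one representative $(\tilde B,S')$ for each cell and each fact set occurring in it. There are at most $K^{\delta/2}$ representatives, and they do not depend on $w$.

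Suppose that some member of the class has $\operatorname{dist}(w,E)\le s_{J+1}$. By (9) and $\|w\|\le\sqrt{|S|}$, its representative has $\operatorname{dist}(w,\tilde E)\le\Lambda^{O(1)}s_{j+1}$.

Let $U$ be the $\delta\times|S|$ matrix whose rows are the top $\delta$ right singular vectors of $I-\Pi_{\tilde E}$ restricted to $V_S$. Their singular values exceed $s_j$, so
$$\|Uw\|\le\Lambda^{O(1)}/K.\tag{10}$$

The rows of $U$ are orthonormal. By the Cauchy–Binet formula, the squares of its maximal minors sum to one. Some minor thus has absolute value at least $|S|^{-\delta/2}$. Conditioning on the weights outside the columns of this minor shows that $Uw$ has density at most $(\kappa\sqrt{|S|})^\delta$.

Event (10) therefore has probability at most $(\Lambda^{O(1)}/K)^\delta\le K^{-3\delta/4}$. Summing over the representatives gives $K^{-\delta/4}\le K^{-1/4}$. Summing over the classes gives $\Lambda^{O(1)}K^{-1/4}\le\eta/3$. ∎

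### B.5 Proof of Theorem 3

We choose $C_0,C_1,C_2,C_3$ and $C$ in this order. In this proof, exponents written $O(1)$ depend only on $m$ and, once it is chosen, on $C_0$.

**Conditioning of the label distribution.** With probability at least $1-\eta/3$,
$$\min_{f\in S}p(f)\ge\Lambda^{-O(1)},\qquad\sigma_{\min}(F(p))\ge\Lambda^{-O(1)}.\tag{11}$$
The first bound follows from the density bound, a union bound over $S$, and $\|w\|_1\le|S|$.

For the second, fix a unit vector $\phi\in\mathbb R^c$ and a symbol $a$ with $|\phi_a|\ge c^{-1/2}$. Since $N\ge2c$, averaging over $\lambda$ gives a choice of one location per concept with at least $2c$ contexts $u$ such that $a\in L_u$.

The corresponding entries of $\phi^\top F(w)$ depend on disjoint sets of weights, and each has density at most $\kappa\sqrt c$. Thus, for $0<x\le1$,
$$\Pr\big[\|\phi^\top F(w)\|\le2x\big]\le(4x\kappa\sqrt c)^{2c}.$$
Since $\|F(w)\|\le\sqrt{m|S|}$, a net of the unit sphere with $(\Lambda^{O(1)}/x)^c$ points gives
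$$\Pr[\sigma_{\min}(F(w))\le x]\le(\Lambda^{O(1)}x)^c .$$
A suitable $x=\Lambda^{-O(1)}$ proves (11).

**Sampling error.** We use the standard bound for a class of events of VC dimension $v$. With probability at least $1-\eta'$, all empirical frequencies are within $O(\sqrt{(v+\ln(1/\eta'))/n})$ of their probabilities (van der Vaart and Wellner 1996).

For a fixed concept, the events defining $\mu_\psi$ and $F_{h,\psi}$ are products of at most $m$ decision regions. They form a class of VC dimension $O(dm\ln(2m))$. So $n\ge\Lambda^{O(1)}d/\zeta^2$ samples give, with probability at least $1-\eta/3$,
$$\|\hat\mu_\psi-\mu_\psi\|\le\zeta,\qquad\|\hat F_{h,\psi}-F_{h,\psi}\|\le\zeta\qquad\text{for all }h,\psi\in\mathcal H.\tag{12}$$
From now on, assume (11), (12) and the conclusion of Lemma 3. Together they hold with probability at least $1-\eta$.

**Step 1 of the algorithm.** By (4) and (11),
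$$\sigma_{\min}(F_{h_0,h_0})\ge\alpha^m\sigma_{\min}(F(p))\ge\Lambda^{-O(1)}.$$
For large $C_3$, (12) shows that the selected $\psi$ also has $\sigma_{\min}(F_{\psi,\psi})\ge\Lambda^{-O(1)}$. Since $\|F(p)G_\psi\|\le\Lambda^{O(1)}$, equation (4) gives $\sigma_{\min}(M_\psi)\ge\Lambda^{-C_0}=\beta$ for some $C_0=C_0(m)$.

**Step 2 of the algorithm.** The true pair $(M_\psi,p)$ is feasible, so $|\operatorname{supp}\hat p|\le|S|$. Put $B=M_\psi^{-1}\hat M\in\mathcal G$. Then
$$\|B\|,\ \|B^{-1}\|\le\sqrt c/\beta,\qquad\|B^\otimes\hat p-p\|\le2\zeta\beta^{-m}.$$
For any $S'\supseteq\operatorname{supp}\hat p$, it follows that
$$\operatorname{dist}(w,B^\otimes V_{S'})\le2|S|\zeta\beta^{-m}.$$

Take $C_1$ large enough that $\sqrt c/\beta\le\Lambda^{C_1}$, and let $K$ be given by Lemma 3. Take $C_3$ so large that
$$2|\Omega|\zeta\beta^{-m}\le\tfrac12\varepsilon\Lambda^{-C_1}K^{-J-1}.$$
Lemma 3 then forces $\Delta(B)<\varepsilon\Lambda^{-C_1}$.

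Rename the true symbols so that $I$ is a permutation matrix nearest to $B$. This does not change $\inf_h\operatorname{err}(h)$, because $\mathcal H$ is closed under renaming. We obtain
$$\|\hat M-M_\psi\|+\|\hat p-p\|\le\varepsilon\Lambda^{O(1)-C_1}.\tag{13}$$
For large $C_1$, (11) and (13) imply $\operatorname{supp}\hat p\supseteq S$. Since $|\operatorname{supp}\hat p|\le|S|$, we have $\hat S=S$.

**Steps 3 and 4 of the algorithm.** The matrix $F_{\psi,\psi}$ has full row rank. By (4), $F(p)G_\psi F_{\psi,\psi}^+=M_\psi^{-1}$, and therefore
$$M_h=F_{h,\psi}F_{\psi,\psi}^+M_\psi\qquad\text{for every }h\in\mathcal H.$$
We have $\sigma_{\min}(F_{\psi,\psi})\ge\Lambda^{-O(1)}$, and $F^+=F^\top(FF^\top)^{-1}$ for a matrix of full row rank. So the error in (12) changes the pseudoinverse by at most $\Lambda^{O(1)}\zeta$. With (13), this gives
$$\|\hat M_h-M_h\|\le\varepsilon\Lambda^{O(1)-C_1}\qquad\text{for every }h\in\mathcal H.$$

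Finally,
$$\operatorname{err}(h)=1-\sum_a\nu_a(p)M_h(a,a).$$
For large $C_1$, the objective in step 4 is within $\varepsilon/2$ of $1-\operatorname{err}(h)$ for every $h$. Its maximiser has error at most $\inf_h\operatorname{err}(h)+\varepsilon$.

The number of samples required is $\Lambda^{O(1)}d/\zeta^2\le\Lambda^Cd/\varepsilon^2$, where $C$ depends only on $m$ and $J$. ∎
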